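\documentclass[reqno]{amsart}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ia}{_{i\to a}}
\newcommand{\ja}{_{j\to a}}
\newcommand{\ai}{_{a\to i}}
\newcommand{\bi}{_{b\to i}}
\newcommand{\ti}{^{(t)}}
\newcommand{\tti}{^{(t+1)}}
\newcommand{\zz}{^{(0)}}
\newcommand{\ii}{^{(\infty)}}
\newcommand{\s}{\sigma}
\newcommand{\e}{\varepsilon}
\newcommand{\dt}[1]{\Big(#1\Big)^{\textstyle\cdot}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

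\title[Convergence of belief propagation for $\ell_p$ minimisation]
{A criterion for the convergence and asymptotic exactness of belief propagation for the Gaussian $\ell_p$ minimisation problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study belief propagation (BP) for the Gibbs measure with weight $e^{-\beta\|x\|_p^p}$ on the solutions of $Ax=y$. Here $p\geq1$, $\beta>0$, $A$ is an $m\times N$ Gaussian matrix with $m/N\to\delta\in(0,1)$ and $y$ is a given vector with bounded entries. The messages are probability densities, updated exactly and without damping from a log-concave initial condition.

We prove that if a two-dimensional recursion, the state evolution, converges to a linearly stable fixed point, then with high probability BP converges geometrically \emph{at fixed $N$}. Its means follow the approximate message passing equations at all times, and its limit gives asymptotically the true marginals, on average over the coordinates. We verify the condition for all $p\geq2$. For $1\leq p<2$ we verify it when $\delta\geq1/2$ and the initial mean and variance are suitably chosen, and for every $\delta$ when $y$ is small and the initial condition is centred.
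\end{abstract}

\maketitle

\section{Introduction}

This paper addresses two questions about belief propagation (BP) \cite{pearl}, \cite{MM} on a dense random factor graph: whether the iteration converges, and whether its limit describes the target distribution. We consider the Gibbs measure of the $\ell_p$ minimisation problem with a Gaussian matrix. We answer both questions affirmatively under a stability condition on a map of the plane, and we prove this condition for all $p\geq2$ and in two regimes for $1\leq p<2$.

The classical convergence criteria for BP on graphs with loops require weak interactions \cite{TJ}, \cite{MK}, some form of diagonal dominance \cite{WF}, \cite{MJW}, or ferromagnetic couplings \cite{koehler}. They do not apply to a dense matrix with entries of size $N^{-1/2}$ and random signs, where any contraction has to come from cancellations. For Gaussian messages, whose means evolve linearly, dense random matrices were studied in \cite{MPT}.

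On dense graphs one usually replaces BP by the approximate message passing (AMP) equations. This reduction was proposed on heuristic grounds in \cite{DMM1}, \cite{DMM2}, and AMP was then analysed in \cite{bolt}, \cite{BM}. For scalar messages the reduction is justified in \cite{BLM}, \cite{CT}, \cite{JP}. Our starting point is the work of Genovese and Piana \cite{GP}, who take up the actual BP iteration, with density-valued messages, for $p=2$. In all these comparisons the number $t$ of iterations is fixed while $N\to\infty$. The convergence of BP and its relation to the Gibbs measure are explicitly left aside in \cite{GP}.

Here we send $t\to\infty$ first, on a single instance. For AMP itself, long times have been reached in spiked matrix models \cite{LW}, \cite{CFM}. Log-concave models with Gaussian disorder have been solved by the cavity method in \cite{ST}, \cite{BCPS}, \cite{SS}, under strong convexity assumptions. None of these works controls the BP iteration. To our knowledge, the result below is the first proof of convergence of BP with non-Gaussian density-valued messages on a dense factor graph with random signs.

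\subsection{Set up}
We fix $p\geq1$, $\beta>0$, $\delta\in(0,1)$ and $\kappa\in(0,1]$. The matrix $A\in\R^{m\times N}$ has i.i.d. $\mathcal N(0,1/m)$ entries, the vector $y\in\R^m$ is deterministic, and
\[
m/N\to\delta,\qquad \|y\|_\infty\leq1,\qquad \|y\|_2^2/m\to\kappa .
\]
Let $\pi(s)\propto e^{-\beta|s|^p}$. The Gibbs measure $\mu$ is the probability measure on the affine space $\{Ax=y\}$ with density proportional to $\prod_i\pi(x_i)$. Its marginals are denoted by $\mu_i$.

Given densities $\nu\ja\ti$, let $f\ai\ti$ be the density of $\sum_{j\neq i}A_{aj}\xi_j$, where the $\xi_j\sim\nu\ja\ti$ are independent. The BP equations and the beliefs $\nu_i\ti$ are
\begin{equation}\label{eq:BP}
\hat\nu\ai\ti(s)\propto f\ai\ti(y_a-A_{ai}s),\qquad
\nu\ia\tti\propto\pi\prod_{b\neq a}\hat\nu\bi\ti,\qquad
\nu_i\tti\propto\pi\prod_{b}\hat\nu\bi\ti .
\end{equation}
All the initial messages $\nu\ia\zz$ equal a fixed density $e^{-U_0}$, where $U_0:\R\to\R$ is convex and grows at most polynomially. The prior $\pi$ and all Gaussian densities are admissible. We write $x\zz,v\zz$ for the initial mean and variance, and $x\ia\ti$ for the mean of $\nu\ia\ti$.

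For $r\in\R$ and $\s>0$, let $\eta(r,\s)$ and $v(r,\s)$ be the mean and the variance of
\[
\nu_{r,\s}(s)\propto\pi(s)\,e^{-(s-r)^2/2\s}.
\]
The AMP equations start from $X\zz=x\zz\mathbf 1$, $z\zz=y-AX\zz$, $\s\zz=Nv\zz/m$ and read
\begin{equation}\label{eq:AMP}
\begin{aligned}
r\ti&=X\ti+A^Tz\ti,& X\tti&=\eta(r\ti,\s\ti),\\
\s\tti&=\frac1m\sum_iv(r_i\ti,\s\ti),\qquad& z\tti&=y-AX\tti+\frac{\s\tti}{\s\ti}z\ti .
\end{aligned}
\end{equation}
The state evolution is the orbit $(\s_t,\tau_t)$ of the planar map
\begin{equation}\label{eq:SE}
\s_{t+1}=\frac1\delta\EE\, v(\tau_tZ,\s_t),\qquad
\tau_{t+1}^2=\kappa+\frac1\delta\EE\,\eta(\tau_tZ,\s_t)^2,\qquad Z\sim\mathcal N(0,1),
\end{equation}
started from $\s_0=v\zz/\delta$ and $\tau_0^2=\kappa+(x\zz)^2/\delta$.

\subsection{Main Result}
We show in Proposition \ref{prop:SE} that \eqref{eq:SE} has a unique fixed point $(\s_*,\tau_*)$, and that an eigenvalue of its Jacobian $J$ at this point can leave the open unit disc only along the negative real axis. Our stability condition is
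\begin{equation}\tag{S}\label{eq:S}
(\s_t,\tau_t)\to(\s_*,\tau_*),\quad\text{and $J$ has no eigenvalue in }(-\infty,-1].
\end{equation}
Let $\rho:=\delta^{-1}\EE[\partial_r\eta(\tau_*Z,\s_*)^2]$, and let $q_*$ be the maximum of $\sqrt\rho$ and the spectral radius of $J$. Under \eqref{eq:S} we have $q_*<1$.

\begin{theorem}\label{TH:main}
In the above setting, assume \eqref{eq:S} and let $q\in(q_*,1)$. There is a constant $C$ such that the following holds with probability tending to one as $N\to\infty$.

(i) The messages and the beliefs converge in $L^1$ as $t\to\infty$. The limit is a fixed point of \eqref{eq:BP}, and
\begin{equation}\label{eq:conv}
\max_{i,a}\|\nu\ia\ti-\nu\ia\ii\|_{L^1}\leq N^Cq^t\qquad\text{for all }t\geq0 .
\end{equation}

(ii) The means follow the AMP equations at all times:
\begin{equation}\label{eq:unif}
\sup_{t\geq0}\,\max_a\,\frac1N\sum_i\big(x\ia\ti-X_i\ti\big)^2\leq\frac{(\log N)^C}{N}.
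\end{equation}
Moreover $X\ti$ converges to a vector $X\ii$ with $AX\ii=y$ and
\begin{equation}\label{eq:opt}
\|X\ii\|_p^p\leq\min_{Ax=y}\|x\|_p^p+\frac{N-m}{\beta}.
\end{equation}

(iii) For a deterministic sequence $\e_N\to0$,
\[
\frac1N\sum_i\|\nu_i\ii-\mu_i\|_{L^1}\leq\e_N .
\]
\end{theorem}

\begin{proof}
Part (i) is Proposition \ref{prop:conv}. Part (ii) follows from Propositions \ref{prop:AMP}, \ref{prop:shadow} and \ref{prop:gibbs}. Part (iii) follows from \eqref{eq:beliefs} and Proposition \ref{prop:gibbs}.
\end{proof}

Combining the theorem with Proposition \ref{prop:SE} gives statements in which \eqref{eq:S} no longer appears.

\begin{corollary}\label{cor:main}
In the above setting, the conclusions of Theorem \ref{TH:main} hold in each of the following cases.

(a) $p\geq2$, for all $\beta,\delta,\kappa$ and all admissible initial conditions.

(b) $1\leq p<2$ and $\delta\geq1/2$, for all $\beta,\kappa$, if $(x\zz,v\zz)$ lies in a suitable neighbourhood of $\big(\sqrt{\delta(\tau_*^2-\kappa)},\delta\s_*\big)$.

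(c) $1\leq p<2$ and $x\zz=0$, for all $\beta,\delta,v\zz$, if $\kappa$ is at most some $\kappa_0(p,\beta,\delta,v\zz)>0$.
\end{corollary}

Case (b) covers basis pursuit at arbitrarily low positive temperature, with an initial condition that does not depend on $A$. Condition \eqref{eq:S} can fail: this happens for $p=1$, small $\delta$ and large $\beta$ (Remark \ref{rmk:flip}). We do not determine the long time behaviour of BP in that case. We also do not treat non-Gaussian matrices, or vectors $y$ depending on $A$.

\begin{remark}
The last term in \eqref{eq:AMP} is the Onsager term of \cite{DMM1}, and it has to be kept for $p=2$ as well. For $p=2$ and $x\zz=0$, put $\Delta=(1+2\beta\s_1)^{-1}$. To leading order \eqref{eq:AMP} gives
\[
X^{(2)}=\Delta(1+\delta^{-1})X^{(1)}+\Delta A^T(y-AX^{(1)}).
\]
This agrees with two steps of the message passing equations of \cite[Section 2]{GP}, but not with the recursion without memory stated in \cite[Theorem 1.1]{GP}, where the first coefficient is $1$. No result of \cite{GP} is used below.
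\end{remark}

\subsection{Overview of the proof}
Suppose that one BP step equals one AMP step up to a small error, and that AMP is stable. Then BP stays close to AMP forever, but it could still wander inside this small neighbourhood. To get convergence we show that also the \emph{derivative} of the BP map, acting on arbitrary perturbations of the $mN$ densities, is governed by the derivative of the AMP map.

The main difficulty, stressed in \cite{GP}, is that the errors of the local central limit theorem are summed over $m$ factors. We avoid Edgeworth expansions by attaching to each factor an exactly defined slope, see \eqref{eq:newstate}. An exact identity, \eqref{eq:identity}, then expresses every outgoing message through this slope and a curvature. The curvature comes multiplied by $A_{ai}^2$, so its leading order is enough.

The stability of AMP is an operator norm bound for a product of matrices which depend on $A$. Gaussian conditioning only describes vectors that can be computed with few products by $A$ and $A^T$. However, a nearly worst direction is such a vector, because the power method finds it. On the span of the computed vectors the linearised dynamics becomes triangular, and its diagonal blocks are controlled by $J$ and $\sqrt\rho$.

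Finally, a cavity argument shows that the true marginals solve the AMP fixed point equations approximately. A monotonicity inequality, valid for every matrix, identifies the solution.

\subsection{Outline of the paper}
Section \ref{sect:SE} analyses the state evolution and Section \ref{sect:AMP} the AMP equations. In Section \ref{sect:shadow} we show that BP shadows AMP at all times, and in Section \ref{sect:contr} that it converges. Section \ref{sect:gibbs} deals with the Gibbs measure. The local limit theorem is proved in Appendix \ref{app:LLT}.

\subsection{Notations}
The constants $c,C>0$ depend only on $p,\beta,\delta,\kappa,U_0,q$ and may change from line to line. We always take $N$ large. Unlabelled norms are Euclidean or operator norms, and scalar functions act on vectors entrywise. We set
\[
L:=\log N,\qquad R:=e^{\sqrt L},\qquad W:=N^{1/10},\qquad B_{ai}:=A_{ai}^2-\tfrac1m ,
\]
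and write $X\prec Y$ for $|X|\leq R^CY$. Thus $L^C\ll R$ and $R^C=N^{o(1)}$. The symbol $O_\PP(1)$ denotes a tight sequence. By standard estimates \cite{BS}, \cite{ver}, with probability tending to one
\begin{equation}\label{eq:A}
\|A\|\leq C,\quad \|B\|\leq\frac{C}{\sqrt N},\quad \max_{a,i}|A_{ai}|\leq\frac{L}{\sqrt N},\quad \max_i\Big|\sum_aA_{ai}^2-1\Big|\leq\frac L{\sqrt N}.
\end{equation}

We use the following facts on log-concave measures \cite{AGM}, \cite{SW}. They are preserved by products and linear images. If $U-\e\|\cdot\|^2/2$ is convex, then $e^{-U}$ satisfies the Poincar\'e inequality with constant $1/\e$. The $L^k$ norm of a seminorm is at most $Ck$ times its mean (Borell's lemma). A log-concave density on $\R$ with variance $V$ is bounded by $V^{-1/2}$. Log-concave densities which converge weakly to a non-degenerate Gaussian converge locally uniformly.

\section{Analysis of the state evolution}\label{sect:SE}

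The main result of this section is the following.

\begin{proposition}\label{prop:SE}
The map \eqref{eq:SE} has a unique fixed point. There $\rho<1$, and each eigenvalue of $J$ lies in the open unit disc or in $(-\infty,-1]$. Condition \eqref{eq:S} holds in the three cases of Corollary \ref{cor:main}.
\end{proposition}

Put $\ell=\log\s$, $D=v/\s$, $g=r-\eta$ and $h=s-\eta$. Subscripts $r,\ell$ denote partial derivatives. A variation $(\dot r,\dot\ell)$ changes $\log\nu_{r,\s}$, up to a constant, by
\begin{equation}\label{eq:score}
\varphi=c_1h+c_2h^2,\qquad c_1=(\dot r-\dot\ell g)/\s,\qquad c_2=\dot\ell/2\s .
\end{equation}
Hence $\dot\eta=\Cov(h,\varphi)$ and $\dot v=\Cov(h^2,\varphi)$ under $\nu_{r,\s}$. In particular
\begin{equation}\label{eq:deriv}
\eta_r=D,\quad \s^2D_r=\int h^3\nu_{r,\s},\quad \eta_\ell=-gD+\frac\s2D_r,\quad v_\ell=\frac{\Var(h^2)}{2\s}-\s gD_r .
\end{equation}
The Poincar\'e inequality gives $v\leq\s$. So $\eta$ and $g$ are odd and non-decreasing in $r$. For $\s$ in a compact subset of $(0,\infty)$, the function $D_r$ is bounded, while $\eta_\ell$ and $D_\ell$ are $O(1+|r|)$. Integration by parts gives
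\begin{equation}\label{eq:ibp}
\int U'\nu_{r,\s}=\frac g\s,\qquad\int U'h\,\nu_{r,\s}=1-D,\qquad U(s):=\beta|s|^p .
\end{equation}

The first part of the next lemma is a strict form of an inequality from \cite{CFMB}, \cite{harge}. The last part is the one-site GHS inequality and its reverse \cite{EN}.

\begin{lemma}\label{lem:scalar}
(i) The form $\mathcal Q(\varphi)=\s(c_1^2+2vc_2^2)-\Var(\varphi)$ is positive definite on the functions $\varphi=c_1h+c_2h^2$. In particular $0<D<1$.

(ii) Every non-zero variation satisfies $\dot\eta^2+\dot v^2/2v<\s\Var(\varphi)$.

(iii) For $(r,\s)\neq(\tilde r,\tilde\s)$,
\[
(\eta-\tilde\eta)\Big(\frac g\s-\frac{\tilde g}{\tilde\s}\Big)-\frac12(\ell-\tilde\ell)(D-\tilde D)>0 .
\]

(iv) For $r\geq0$ we have $D_r\leq0$ if $p\geq2$, and $D_r\geq0$ if $p\leq2$.
\end{lemma}

\begin{proof}
In this proof expectations are under $\nu=\nu_{r,\s}$.

(i) Let $k(s)=\nu(s)^{-1}\int_s^\infty(\varphi-\EE\varphi)\nu$. Both $k$ and $k'$ grow at most polynomially. Integrating by parts,
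\[
\Var(\varphi)=\EE[k\varphi']=\EE[k'^2]+\EE[k^2]/\s+I,\qquad I:=\int k^2\nu\,dU'\geq0 .
\]
Subtract the last expression from twice the middle one and use $\EE[k'^2]\geq\Var(k)/\s$:
\begin{align*}
\Var(\varphi)&\leq\Big(2\,\EE k\,\EE\varphi'-\frac{(\EE k)^2}\s\Big)+\Big(2\Cov(k,\varphi')-\frac{2\Var(k)}{\s}\Big)-I\\
&\leq\s c_1^2+2\s vc_2^2-I .
\end{align*}
So $\mathcal Q\geq0$, and $\mathcal Q(\varphi)=0$ forces $k=\s(c_1+c_2h)$. If $c_2=0\neq c_1$, then $I>0$, a contradiction. This proves $v<\s$. If $c_2\neq0$, the Poincar\'e inequality for $k$ is therefore strict, again a contradiction.

(ii) Apply (i) and the Cauchy--Schwarz inequality to $\Cov(\varphi,\dot\eta h+\dot vh^2/2v)$, which equals $\dot\eta^2+\dot v^2/2v$.

(iii) The pair $(\eta,\ell)$ is a global system of coordinates on $\R^2$. Integrating along a segment in these coordinates, it suffices to prove the infinitesimal inequality. By \eqref{eq:score} and $\Var(\varphi)=c_1\dot\eta+c_2\dot v$,
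\[
\dot\eta\dt{\frac g\s}-\frac12\dot\ell\dot D=\mathcal Q(\varphi)-\frac{(\s c_1-\dot\eta)^2}{\s}.
\]
Here $\s c_1-\dot\eta$ is the $\mathcal Q$-inner product of $\varphi$ and $h$, and $\mathcal Q(h)=\s-v$. So the right side is at least $D\mathcal Q(\varphi)>0$.

(iv) For $u\geq0$, the function
\[
\log\frac{\nu(\eta+u)}{\nu(\eta-u)}=\beta\big(|\eta-u|^p-|\eta+u|^p\big)+\frac{2gu}\s
\]
vanishes at $0$. It is concave if $p\geq2$ and convex if $p\leq2$. Thus $d(u)=\nu(\eta+u)-\nu(\eta-u)$ changes sign at most once, from $+$ to $-$ in the first case and from $-$ to $+$ in the second. Since $\int_0^\infty u\,d(u)\,du=0$, either $d\equiv0$ or the change occurs, at some $u_0$. Then $\EE h^3=\int_0^\infty(u^2-u_0^2)u\,d(u)\,du$ has the stated sign.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:SE}]
Now $\EE$ is the average over $r=\tau Z$. Gaussian integration by parts gives $\EE[r\eta]=\tau^2\EE D$. At a fixed point $\EE D=\delta$ and $\EE\eta^2<\delta\tau^2$. Hence $\rho=\EE[D^2]/\delta\in[\delta,1)$.

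\emph{The eigenvalues.} We use the coordinates $(\ell,\log\tau)$. For the variation $\dot\ell=\xi$, $\dot r=\alpha r$ at a fixed point,
\begin{equation}\label{eq:J}
J(\xi,\alpha)=\Big(\xi+\frac{\EE\dot D}{\delta},\ \frac{\EE[\eta\dot\eta]}{\delta\tau^2}\Big).
\end{equation}
Let $(\xi,\alpha)\in\mathbb C^2$ be an eigenvector with eigenvalue $\zeta$. Then
\[
\EE\dot v=\s\delta\zeta\xi,\qquad\EE[\eta\dot\eta]=\delta\tau^2\zeta\alpha,\qquad\EE[r\dot\eta]=\delta\tau^2\big(\alpha+(\zeta-1)\xi\big).
\]
The last identity is the derivative of $\EE[r\eta]=\tau^2\EE D$. Put $Y=|\alpha|^2+\s|\xi|^2/2\tau^2$. By Cauchy--Schwarz and Lemma \ref{lem:scalar}(ii), applied to real and imaginary parts,
\[
\delta\tau^2|\zeta|^2Y\leq\EE\Big[|\dot\eta|^2+\frac{|\dot v|^2}{2v}\Big]<\s\EE\Var(\varphi)=\EE\Big[(\bar\alpha r-\bar\xi g)\dot\eta+\frac{\bar\xi\dot v}2\Big].
\]
Inserting the three identities, we find
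\[
|\zeta|^2Y<Y+(\zeta-1)\big(Y-|\xi-\alpha|^2\big),
\]
and the right side is real. If $\zeta\notin\R$, the last bracket vanishes and $|\zeta|<1$. If $\zeta\geq1$, we get $\zeta^2<\zeta$, which is absurd. This proves the claim on the spectrum. It also shows that $\det(I-J)>0$, and that the spectral radius is less than one whenever $\tr J\geq0$.

\emph{Existence and uniqueness.} We first note that
\begin{equation}\label{eq:etag}
\EE D=\delta\quad\Longrightarrow\quad\delta\tau^2-\EE\eta^2=\EE[\eta g]\geq c\tau^2 .
\end{equation}
Indeed, the odd functions $F$ with slope in $[0,1]$ and $\EE[ZF(Z)]=\delta$ form a compact set, which contains $\eta(\tau\,\cdot)/\tau$. On this set $\EE[F(Z)(Z-F(Z))]>0$, since both factors are odd, non-decreasing and not identically zero.

The fixed points are the zeros of $G=(\delta-\EE D,\ \tau^2-\kappa-\EE\eta^2/\delta)$. We have $G_2<0$ for $\tau\leq\sqrt\kappa$. By \eqref{eq:etag}, $G_2>0$ whenever $G_1=0$ and $\tau$ is at least some $\tau_+$. Moreover $\eta\to r$ as $\s\to0$ and $\eta\to0$ as $\s\to\infty$. So, for $\tau\in[\sqrt\kappa,\tau_+]$, we have $G_1<0$ for $\s\leq\s_-$ and $G_1>0$ for $\s\geq\s_+$, with suitable $\s_\pm$. All zeros lie in the resulting rectangle. Deforming linearly first $G_2$ and then $G_1$ to centred coordinate functions creates no zero on its boundary, so $G$ has degree one. Every zero has index one, because $\det(I-J)>0$. Hence there is exactly one.

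\emph{Case (a).} By Lemma \ref{lem:scalar}(iv) and \eqref{eq:deriv}, $v$ is non-decreasing in $\s$ and non-increasing in $|r|$, while $|\eta|$ is non-increasing in $\s$ and non-decreasing in $|r|$. So $\tr J\geq0$, and \eqref{eq:SE} preserves the order in which $\s$ increases and $\tau$ decreases.

Let $p>2$. For large $\s$ the point $(\s,\sqrt\kappa)$ dominates both its image and $(\s_0,\tau_0)$. By \eqref{eq:ibp}, $\eta/r\to0$ as $r\to\infty$. Hence for small $\s$ there is $\tau$ with $\EE D=\delta$, and $\tau$ can be taken to diverge as $\s\to0$. By \eqref{eq:etag}, this point is dominated by both its image and $(\s_0,\tau_0)$. The orbits of the two points are monotone and bounded, so they tend to the unique fixed point, and $(\s_t,\tau_t)$ lies between them.

For $p=2$ we have $1/\s_{t+1}=\delta(2\beta+1/\s_t)$. Then $\tau_t^2$ obeys an affine recursion whose slope tends to $\delta$, and both sequences converge.

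\emph{Case (b).} The centre of the neighbourhood gives $(\s_0,\tau_0)=(\s_*,\tau_*)$, so it suffices to show $\tr J\geq0$. Put $P=\EE[rD_r]/\delta$ and $Q=\EE[\eta D_r]/\delta$. Both are non-negative by Lemma \ref{lem:scalar}(iv). By \eqref{eq:J}, \eqref{eq:deriv} and Gaussian integration by parts,
\[
J_{22}=\rho+Q,\qquad J_{11}=\rho+Q-P+\frac{\s P}{2\tau^2}.
\]
Also $\delta P=\EE[(Z^2-1)D]\leq\EE(Z^2-1)_+=\sqrt{2/(\pi e)}<1/2$. Therefore $\tr J\geq2\delta-1/(2\delta)\geq0$.

\emph{Case (c).} In the variables $(\ell,\tau^2)$ the map is $C^1$ up to $\tau=0$. For $\kappa=0$ the line $\tau=0$ is invariant and contains the initial point. On this line the map has a fixed point, and its slope $\Var(h^2)/2\s v$ lies in $(0,1)$ by Lemma \ref{lem:scalar}(i). So the orbit converges. The transverse eigenvalue is $D^2/\delta=\delta$. Thus the orbit enters in finite time a neighbourhood on which the map is a strict contraction for a suitable norm. Both properties persist for small $\kappa>0$.
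\end{proof}

\begin{remark}\label{rmk:flip}
Let $p=1$ and $\beta\to\infty$, and use the variables $(\beta\s,\tau)$. Then $\eta$ tends to the soft threshold at level $\beta\s$. By Lemma \ref{lem:scalar}(iv), $D$ tends to its derivative almost everywhere, and $\s D_r=O(\sqrt\s)$. So the map converges locally in $C^1$. Let $\PP(|Z|>a)=\delta$ and $K=\sqrt{2/\pi}\,ae^{-a^2/2}/\delta\in(a^2,a^2+1)$. The limit map has a non-degenerate fixed point, with
\[
J=\begin{pmatrix}1-K&K\\a^2-K&1\end{pmatrix},\qquad\det(I+J)=4-K(2+a^2-K)<4-a^2 .
\]
Hence \eqref{eq:S} fails for $\delta\leq\PP(|Z|>2)$ and large $\beta$.
\end{remark}

\section{Stability of the AMP equations}\label{sect:AMP}

From now on we assume \eqref{eq:S}. A \emph{state} is a triple $\omega=(x,z,\s)$. We regard it as the vector $(x,z,\ell)$, with $\|\omega\|^2=\|x\|^2+\|z\|^2+m\ell^2$. To a state we associate $r=x+A^Tz$ and $\lambda=z/\s$. The AMP equations read $\omega\tti=S(\omega\ti)$, where $S(\omega)=\omega^+$ is given by
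\begin{equation}\label{eq:Smap}
x^+=\eta(r,\s),\qquad\s^+=\frac1m\sum_iv(r_i,\s),\qquad\lambda^+=\lambda+\frac{y-Ax^+}{\s^+}.
\end{equation}
We also set $\mathbf v\zz=v\zz\mathbf1$ and $\mathbf v\tti=v(r\ti,\s\ti)$.

\begin{proposition}\label{prop:AMP}
Let $q\in(q_*,1)$. With probability tending to one there is a fixed point $\omega\ii$ of $S$ such that the following holds for all $t$.

(a) $\|A\|\leq C$, $\|\omega\ti\|\leq C\sqrt N$ and $\|\omega\ti-\omega\ii\|\leq C\sqrt Nq^t$.

(b) If $\|\omega_j-\omega^{(j)}\|\leq c\sqrt N$ for $s\leq j<t$, then $\|S'(\omega_{t-1})\cdots S'(\omega_s)\|\leq Cq^{t-s}$.

(c) All entries of $X\ti$, $r\ti$, $z\ti$, $AX\ti$ and $\sqrt NB\mathbf v\ti$ are bounded by $CL$.
\end{proposition}

By multilinearity, (b) remains true when each Jacobian is averaged along a segment. Induction on $t$ then gives the following \emph{shadowing property}, for $h\leq c\sqrt N$:
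\begin{equation}\label{eq:shadowing}
\begin{gathered}
\|\omega_s-\omega^{(s)}\|\leq h\quad\text{and}\quad\|\omega_{j+1}-S(\omega_j)\|\leq h\ \text{ for }s\leq j<t\\
\Longrightarrow\quad\|\omega_t-\omega\ti\|\leq Ch .
\end{gathered}
\end{equation}

We start with a form of Bolthausen's conditioning argument \cite{bolt}, close to those in \cite{lu}, \cite{LW}. A \emph{procedure} multiplies vectors alternately by $A$ and by $A^T$, $n$ times each, with $3\leq n\leq\sqrt N$. Each vector is a function of the previous results and of independent randomness. After orthonormalising and padding, we may assume that the vectors are the orthonormal columns $\mathsf v_l$ of $\mathsf V\in\R^{N\times n}$ and $\mathsf u_j$ of $\mathsf U\in\R^{m\times n}$. We denote their spans by the same letters.

\begin{lemma}\label{lem:frame}
On an enlarged probability space there are matrices $\mathsf G\in\R^{N\times n}$, $\mathsf H\in\R^{m\times n}$ with i.i.d. $\mathcal N(0,1/m)$ entries, built column by column as the procedure runs, with the following property. Put $\Psi=\mathsf G\mathsf U^T$ and $\Phi=\mathsf H\mathsf V^T$. For each $\gamma>0$, outside an event of probability $e^{-c(\gamma)N}$:

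(i) $\|(A-\Phi-\Psi^T)x\|\leq\gamma\|x\|$ for $x\in\mathsf V$, and $\|(A^T-\Phi^T-\Psi)z\|\leq\gamma\|z\|$ for $z\in\mathsf U$;

(ii) $\|\Phi^T\Phi-\mathsf V\mathsf V^T\|\leq\gamma$ and $\|\Phi^Ty\|\leq\gamma\sqrt m$;

(iii) for all orthogonal $z_1,z_2,z_3\in\mathsf U$ of norm $\sqrt m$, the empirical law of the $N$ rows of $(\Psi z_1,\Psi z_2,\Psi z_3)$ is within $\gamma$ of $\mathcal N(0,I_3)$ in quadratic Wasserstein distance.
\end{lemma}

\begin{proof}
Given the results so far, the block of $A$ orthogonal to all earlier vectors has its original law. Define the column $\mathsf H_l$ by taking $A\mathsf v_l$ and replacing its coordinate along each earlier $\mathsf u_j$ by a new independent variable $\Xi_{jl}\sim\mathcal N(0,1/m)$. Define $\mathsf G_j$ from $A^T\mathsf u_j$ in the same way, with a new $\Xi_{jl}$ for each earlier $\mathsf v_l$. Each column is then $\mathcal N(0,I/m)$, independently of the past.

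For every pair $(j,l)$, one of $\langle\mathsf u_j,\mathsf H_l\rangle$ and $\langle\mathsf G_j,\mathsf v_l\rangle$ equals $\langle\mathsf u_j,A\mathsf v_l\rangle$, and the other equals $\Xi_{jl}$. So $A-\Phi-\Psi^T+\mathsf U\Xi\mathsf V^T$ vanishes on $\mathsf V$, and its transpose vanishes on $\mathsf U$. Now (i) and (ii) follow from the standard bounds on $\Xi$, $\mathsf H^T\mathsf H-I$ and $\mathsf H^Ty$.

For a fixed orthonormal triple in $\R^n$, the distance in (iii) is an $N^{-1/2}$-Lipschitz function of $\sqrt m\,\mathsf G$ whose mean tends to zero. We conclude by Gaussian concentration and a union bound over a net of $e^{o(N)}$ triples.
\end{proof}

By (iii), empirical averages of continuous functions of at most quadratic growth can be replaced by Gaussian expectations, uniformly in the vectors involved. The covariance of $\Psi z$ and $\Psi\tilde z$ is $\langle z,\tilde z\rangle/m$. The next lemma is the usual state evolution \cite{BM}, in the form we need.

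\begin{lemma}\label{lem:finite}
Fix $T$ and consider the procedure computing \eqref{eq:AMP} up to time $T+1$. For $t\leq T+1$, in probability, $\s\ti\to\s_t$, $\|z\ti\|^2/m\to\tau_t^2$ and
\begin{equation}\label{eq:framerel}
\|z\ti-y+\Phi X\ti\|+\|r\ti-\Psi z\ti\|=o(\sqrt N).
\end{equation}
Moreover $\|\omega^{(T+1)}-\omega^{(T)}\|\leq d_T\sqrt N$ with probability tending to one, where $d_T\to0$ as $T\to\infty$.
\end{lemma}

\begin{proof}
Write $\approx$ for equality up to $o(\sqrt N)$. Since $X\zz$ is deterministic, $\Psi^TX\zz\approx0$, so $z\zz\approx y-\Phi X\zz$.

Suppose $z\ti\approx y-\Phi X\ti$. Then $\Phi^Tz\ti\approx-X\ti$, so $r\ti\approx\Psi z\ti$. Also $\|z\ti\|^2=\|y\|^2+\|X\ti\|^2+o(N)$. Lemma \ref{lem:frame}(iii) now gives one step of \eqref{eq:SE}. Together with Gaussian integration by parts, it also gives $\Psi^TX\tti\approx(\s\tti/\s\ti)z\ti$. This cancels the Onsager term, so $z\tti\approx y-\Phi X\tti$.

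For centred jointly Gaussian $G,\tilde G$ of variance $\tau_*^2$, the Hermite expansion and the bound $1-u^k\leq k(1-u)$ on $[-1,1]$ give
\[
\EE\big(\eta(G,\s_*)-\eta(\tilde G,\s_*)\big)^2\leq\delta\rho\,\EE(G-\tilde G)^2 .
\]
Let $n_t=\|z\tti-z\ti\|/\sqrt m$, which equals $\|X\tti-X\ti\|/\sqrt m+o(1)$. We obtain $n_{t+1}\leq\sqrt\rho\,n_t+\e_t+o(1)$, with deterministic $\e_t\to0$ because $(\s_t,\tau_t)$ converges. The last claim follows.
\end{proof}

\begin{lemma}\label{lem:block}
There are $k\in\mathbb N$ and $\e>0$ such that, for every sufficiently large $T$, with probability tending to one
\[
\|S'(\omega_k)\cdots S'(\omega_1)\|\leq q^k\qquad\text{whenever }\ \max_j\|\omega_j-\omega^{(T)}\|\leq\e\sqrt N .
\]
\end{lemma}

\begin{proof}
We use the equivalent coordinates $(r,z,\ell)$. With $b=\frac1m\sum_iD(r_i,\s)$, the Jacobian acts by
\begin{equation}\label{eq:lin}
\begin{gathered}
\dot x^+=D\dot r+\dot\ell\eta_\ell,\qquad\dot b=\frac1m\big(\langle D_r,\dot r\rangle+\dot\ell\langle D_\ell,\mathbf1\rangle\big),\\
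\dot z^+=-A\dot x^++b\dot z+\dot bz,\qquad\dot\ell^+=\dot\ell+\dot b/b,\qquad\dot r^+=\dot x^++A^T\dot z^+ .
\end{gathered}
\end{equation}
Here $D$ acts as a diagonal matrix. The norm of the Jacobian is bounded as long as $\|A\|$, $\|\omega\|/\sqrt N$ and $1/b$ are.

Let $\mathcal E$ be the event on which $\|A\|\leq C$ and the conclusions of Lemma \ref{lem:finite} hold, with errors tending to zero slowly enough that $\PP(\mathcal E)\to1$. In this proof $o(1)$ denotes a quantity which, for fixed $k$, is as small as we wish once $\e$, $\gamma$, $1/T$ are small and then $N$ is large. The constants $C$ do not depend on $k$.

\emph{Step 1: discretisation.} On $\mathcal E$, freezing all coefficients in \eqref{eq:lin} except the diagonal matrix $D$ at $\omega^{(T)}$ changes $S'(\omega_j)$ by $o(1)$ in norm. The entries of $D$ at $\omega_j$ and at $\omega^{(T)}$ differ by more than $\sqrt\e$ on at most $C\e N$ indices. On these indices we round the value to $\sqrt\e\,\mathbb Z\cap[0,1]$, and elsewhere we take the value at $\omega^{(T)}$. So, up to $o(1)$, the product of the Jacobians is one of $e^{o(1)N}$ matrices $\Pi$, labelled by deterministic sets of indices and values. We fix a label. From now on $z,r,b,D,\dots$ refer to $\omega^{(T)}$, and $\tilde D$ is any of the $k$ modified matrices.

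\emph{Step 2: the worst direction.} After the procedure of Lemma \ref{lem:finite}, we can apply $\Pi$ and its adjoint $\Pi^*$ with $O(k)$ further products. Apply $(\Pi^*\Pi)^{\lceil L^2\rceil}$ to an independent isotropic Gaussian vector. With conditional probability at least $1/2$, this vector has overlap at least $1/N$ with a top singular vector. The result $\dot\omega$ then satisfies $\|\Pi\dot\omega\|\geq\frac12\|\Pi\|\|\dot\omega\|$. Normalise $\|\dot\omega\|=\sqrt m$.

Finally, multiply the component $\dot z$ of $\dot\omega$ by $A^T$, and compute $\Pi\dot\omega$. All vectors $\dot z$ and $\dot x^+$ occurring in these last $k$ steps lie in $\mathsf U$ and $\mathsf V$ respectively. We apply Lemma \ref{lem:frame} to the whole procedure, using for its initial part the same auxiliary variables for all labels.

\emph{Step 3: triangular structure.} We work on $\mathcal E$ and on the event of Lemma \ref{lem:frame}. We write $\approx$ for equality up to $o(1)\sqrt m$ for vectors, and up to $o(1)$ for scalars. Then
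\[
b\approx1,\qquad r\approx\Psi z,\qquad\|z\|^2/m\approx\tau_*^2,\qquad\Phi^Tz\approx-X^{(T)}\approx-\eta .
\]
Lemma \ref{lem:frame}(iii) has three consequences, for vectors $w$ of norm $O(\sqrt m)$. First, $\|(\tilde D-D)\Psi\|=o(1)$, by uniform integrability. Second, if $w\perp z$, then $\Psi w$ is asymptotically independent of $r$. So, for continuous $F$ of linear growth,
\begin{equation}\label{eq:perp}
\|D\Psi w\|\leq\sqrt\rho\,\|w\|+o(1)\sqrt m,\qquad\langle F(r),\Psi w\rangle/m\approx0 .
\end{equation}
Third, testing against $\mathsf U$ and integrating by parts, for $w\in\mathsf U$
\begin{equation}\label{eq:stein}
\Psi^T(D\Psi w+\dot\ell\eta_\ell)\approx w+\frac zm\big(\langle D_r,\Psi w\rangle+\dot\ell\langle D_\ell,\mathbf1\rangle\big).
\end{equation}

Define the defect $e=\dot r-\Psi\dot z$ and the operator $\Gamma w=D\Psi w-D_r\langle z,w\rangle/m$. By \eqref{eq:stein}, $b\dot z+\dot bz-\Psi^T\dot x^+\approx-\Gamma^Te$. Lemma \ref{lem:frame}(i) and (ii) turn \eqref{eq:lin} into
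\begin{equation}\label{eq:triang}
\dot z^+\approx-\Phi\dot x^+-\Gamma^Te,\qquad e^+\approx\dot x^++\Phi^T\dot z^+\approx-(\Gamma\Phi)^Te .
\end{equation}

Fix $q_1\in(q_*,q)$. We decompose vectors of $\R^m$ as $w=\alpha z+w_\perp$, with $w_\perp\perp z$. We have $\Gamma z\approx rD-\tau_*^2D_r$ and $\EE[\eta(rD-\tau_*^2D_r)]=\delta\rho\tau_*^2$. By \eqref{eq:perp}, the components of $\Phi\Gamma w$ thus satisfy
\[
\alpha'\approx-\rho\alpha,\qquad\|w'_\perp\|\leq\sqrt\rho\,\|w_\perp\|+(C|\alpha|+o(1))\sqrt m .
\]
Hence $\|(\Gamma\Phi)^j\|\leq Cq_1^j+o(1)$ for $j\leq k$. So the defect after $j$ steps is at most $(Cq_1^j+o(1))\sqrt m$.

Next, decompose $\dot z=\alpha z+\dot z_\perp$. We have $\dot x^+\approx\alpha rD+\dot\ell\eta_\ell+D\Psi\dot z_\perp+\tilde De$. Comparing \eqref{eq:lin} and \eqref{eq:triang} with \eqref{eq:J}, and using \eqref{eq:perp},
\begin{align*}
(\dot\ell^+,\alpha^+)&\approx J(\dot\ell,\alpha)+O(\|e\|/\sqrt m),\\
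\|\dot z^+_\perp\|&\leq\sqrt\rho\,\|\dot z_\perp\|+C\|e\|+\big(C|\alpha|+C|\dot\ell|+o(1)\big)\sqrt m .
\end{align*}
Solving these recursions in turn gives $\|\Pi\dot\omega\|\leq(Ck^2q_1^k+o(1))\sqrt m$.

\emph{Step 4: choice of the parameters.} Choose $k$ so that $Ck^2q_1^k$ is much smaller than $q^k$. Then choose $\gamma$, and upper bounds for $\e$ and $1/T$, so that the same is true of all the $o(1)$ terms. By Steps 2 and 3,
\[
\PP\big(\mathcal E\cap\{\|\Pi\|>q^k/2\}\big)\leq2e^{-c(\gamma)N}.
\]
The constant $c(\gamma)$ does not depend on $\e$ or $T$. We decrease $\e$ until there are at most $e^{c(\gamma)N/2}$ labels, and take a union bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:AMP}]
By Lemma \ref{lem:block}, any product of $j$ Jacobians at points of the ball of radius $\e\sqrt N$ around $\omega^{(T)}$ has norm at most $C_1q^j$. Here $C_1$ and $\e$ do not depend on $T$. Fix $T$ so large that $C_1d_T/(1-q)<\e/2$. By induction, $\|\omega\tti-\omega\ti\|\leq C_1q^{t-T}d_T\sqrt N$ for $t\geq T$, and the orbit stays in the ball of half the radius. The first $T$ steps only affect the constants. This proves (a) and (b).

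Let $\Omega$ be the set of matrices satisfying (a) and (b). By (a), it suffices to prove (c) for $t\leq N$.

Let $A,\tilde A\in\Omega$. If $\|A-\tilde A\|$ is small, we apply \eqref{eq:shadowing} to the orbit of $\tilde A$ and get $\|r\ti-\tilde r\ti\|\leq C\sqrt N\|A-\tilde A\|$. Otherwise the same bound follows from (a). So $r_i\ti$, restricted to $\Omega$, extends to a $C$-Lipschitz function of the standard Gaussian matrix $\sqrt mA$. Its median is bounded, by (a) and the exchangeability of the columns. Hence $\PP(\Omega\cap\{|r_i\ti|>L\})\leq e^{-cL^2}$. This also bounds $X\tti$, as $|\eta|\leq|r|$.

Let $O$ be uniform among the orthogonal matrices fixing $y$. The matrix $OA$ has the same law as $A$. It produces the same $X\ti,r\ti,\mathbf v\ti$, while $z\ti$ becomes $Oz\ti$. Each row of $O$ has a component $O(N^{-1/2})$ along $y$, and the rest is uniform on a sphere in $y^\perp$. Put $Q=A\operatorname{diag}(\mathbf v\ti)A^T$. Concentration on the sphere gives, outside probability $e^{-cL^2}$ within $\Omega$,
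\[
|z_a\ti|\leq L,\qquad|Q_{aa}-\tr Q/m|\leq L/\sqrt N .
\]
With \eqref{eq:A}, the second inequality bounds $(B\mathbf v\ti)_a$. The bound on $AX\ti$ follows from \eqref{eq:AMP}.
\end{proof}

\section{Gaussian approximation at all times}\label{sect:shadow}

This section and the next are deterministic. We fix a matrix with non-zero entries which satisfies \eqref{eq:A} and Proposition \ref{prop:AMP}, the latter with some rate $q_1\in(q_*,q)$.

A \emph{configuration} is a family $\chi$ of concave $C^1$ functions $\chi\ai:\R\to\R$, playing the role of $\log\hat\nu\ai$. It defines $\nu\ia$, $\nu_i$ and $f\ai$ as in \eqref{eq:BP}. Its BP image is $\chi\ai^+(s)=\log f\ai(y_a-A_{ai}s)$, which is again concave. We say that $\chi$ is \emph{$K$-tied} to the state $\omega$ if, for all $a,i$ and $|s|\leq W$,
\begin{align}
\big|\chi\ai'(s)-A_{ai}\lambda_a\big|&\leq\frac KN(1+|s|+|x_i|),\label{eq:T1}\\
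\Big|\sum_a\chi\ai'(s)-\frac{r_i-s}\s\Big|&\leq\frac K{\sqrt N}(1+|s|+|x_i|).\label{eq:T2}
\end{align}

\begin{proposition}\label{prop:shadow}
For every $t\geq0$ the BP configuration $\chi\ti$ is $L^C$-tied to a state at distance at most $L^C$ from $\omega\ti$. Moreover \eqref{eq:unif} holds, and
\begin{equation}\label{eq:beliefs}
\frac1N\sum_i\big\|\nu_i\tti-\nu_{r_i\ti,\s\ti}\big\|_{L^1}\leq\frac{L^C}{\sqrt N}.
\end{equation}
\end{proposition}

Let $f_a$ be the density of the full sum $\sum_jA_{aj}\xi_j$, with $\xi_j\sim\nu\ja$. Put $\Lambda_a=-\log f_a$ and $\Lambda\ai=-\log f\ai$. Let $x_i^+,v_i^+$ be the mean and the variance of $\nu_i$. In this section and the next, $\omega^+=(x^+,z^+,\s^+)$ denotes the state defined by
\begin{equation}\label{eq:newstate}
\s^+=\frac1m\sum_iv_i^+,\qquad\lambda_a^+=\Lambda_a'(y_a),\qquad z^+=\s^+\lambda^+ .
\end{equation}

\begin{lemma}\label{lem:step}
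Let $\chi$ be $K$-tied to $\omega$, with $1\leq K\leq R$ and $\|\omega-\omega\ti\|\leq R$ for some $t$. Then $\chi^+$ is $L^{C_0}$-tied to $\omega^+$, and $\|\omega^+-S(\omega)\|\leq KL^{C_0}$. The constant $C_0$ does not depend on $K$ or $t$.
\end{lemma}

\begin{proof}
\emph{Step 1: variable nodes.} Put $w_i=L+|x_i|+|r_i|$. By Proposition \ref{prop:AMP}(c), the vector $(w_i)$ is within Euclidean distance $R^C$ of a vector with entries $O(L)$. So for every fixed $k$
\begin{equation}\label{eq:weights}
\max_iw_i\prec1,\qquad\frac1N\sum_iw_i^k\leq C_kL^k .
\end{equation}

Let $\nu$ be $\nu_{r_i,\s}$, or the density proportional to $\pi\exp(\sum_b\chi\bi)$ with at most two indices $b$ omitted. By \eqref{eq:T1} and \eqref{eq:T2}, the slope of $\log\nu$ at $3w_i/2$ is at most $-cw_i$, and symmetrically at $-3w_i/2$. By concavity,
\begin{equation}\label{eq:tail}
\nu(s)\leq e^{-cw_i|s|}\qquad\text{for }|s|\geq3w_i .
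\end{equation}
So this region contributes $O(e^{-cL^2})$ to all moments. For $|s|\leq3w_i$, \eqref{eq:T2} gives
\begin{equation}\label{eq:ratio}
\nu_i(s)/\nu_{r_i,\s}(s)=1+O(Kw_i^2/\sqrt N).
\end{equation}
Hence $v_i^+\leq C$ and, by \eqref{eq:weights},
\begin{equation}\label{eq:xv}
\|x^+-\eta(r,\s)\|+\|v^+-v(r,\s)\|\leq KL^C .
\end{equation}
In particular $\|x^+-X\tti\|+\|v^+-\mathbf v\tti\|\prec1$. So the weights $w_a=L+|z_a|+|(Ax^+)_a|$ also satisfy \eqref{eq:weights}. By \eqref{eq:A} and Proposition \ref{prop:AMP}(c),
\begin{equation}\label{eq:sigmaa}
\s_a:=\sum_jA_{aj}^2v_j^+=\s^++(Bv^+)_a,\qquad\|Bv^+\|\leq C,\qquad\|Bv^+\|_\infty\prec N^{-1/2}.
\end{equation}

We have $\nu\ia\propto\nu_ie^{-\chi\ai}$. For $|s|\leq3w_i$, \eqref{eq:T1} gives $\chi\ai(s)-\chi\ai(0)=A_{ai}\lambda_as+O(Kw_i^2/N)$. We expand the exponential. Since $\nu_i$ has bounded third central moment, the mean and the variance of $\nu\ia$ are
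\begin{equation}\label{eq:cavity}
x\ia=x_i^+-A_{ai}\lambda_av_i^++O\Big(\frac{K(w_iw_a)^C}N\Big),\qquad v\ia=v_i^++O\Big(\frac{w_a^2}{\sqrt N}\Big).
\end{equation}

\emph{Step 2: factor nodes.} Summing \eqref{eq:cavity}, the mean and the variance of $f_a$ are
\begin{equation}\label{eq:MV}
M_a=(Ax^+)_a-\lambda_a\s_a+O(Kw_a^C/\sqrt N),\qquad V_a=\s_a+O(w_a^C/\sqrt N).
\end{equation}
Removing the index $i$ changes $M_a$ by $o(1)$ and $V_a$ by $O(L^2/N)$. We apply Lemma \ref{lem:LLT} with $w=w_a$. For $|u-y_a|\leq1$ it gives
\begin{equation}\label{eq:curv}
|\Lambda\ai'(u)|\leq Cw_a,\qquad\Lambda\ai''(u)=1/\s_a+O(w_a^C/\sqrt N),
\end{equation}
and also
\[
\lambda_a^+=\lambda_a+(y-Ax^+)_a/\s_a+O(Kw_a^C/\sqrt N).
\]
Replacing $\s_a$ by $\s^+$ here costs at most $CL\|Bv^+\|+R^C\|Bv^+\|_\infty\leq CL$ in Euclidean norm. With \eqref{eq:xv} and \eqref{eq:Smap}, this proves $\|\omega^+-S(\omega)\|\leq KL^C$.

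\emph{Step 3: the new messages.} Fix $a,i$ and put $G(s)=\Lambda\ai'(y_a-A_{ai}s)$, so that $(\chi\ai^+)'=A_{ai}G$. We have
\begin{equation}\label{eq:convol}
f_a^{(j)}(y_a)=\int\nu\ia(s)\,f\ai^{(j)}(y_a-A_{ai}s)\,ds,\qquad j=0,1,
\end{equation}
where $j$ is the order of differentiation. This gives the exact identity
\begin{equation}\label{eq:identity}
\lambda_a^+=\int G\,\tilde\nu,\qquad\tilde\nu\propto\nu\ia\,e^{\chi\ai^+}.
\end{equation}
By \eqref{eq:tail} and \eqref{eq:LLT1}, the region $|s|>W$ contributes $O(e^{-cW})$ to \eqref{eq:convol}, whereas $f_a(y_a)\geq e^{-R^C}$. So we may restrict $\tilde\nu$ to $|s|\leq W$. There \eqref{eq:curv} gives
\[
G(s)=G(0)-A_{ai}s\big(1/\s_a+O(w_a^C/\sqrt N)\big).
\]
As in \eqref{eq:cavity}, $\tilde\nu$ has mean $x_i^++O(w_a^2/\sqrt N)$ and bounded variance. Subtracting \eqref{eq:identity} from $G(s)$, we get for $|s|\leq W$
\[
(\chi\ai^+)'(s)=A_{ai}\lambda_a^+-A_{ai}^2\frac{s-x_i^+}{\s_a}+O\Big(\frac{w_a^C}{N^{3/2}}\Big)(1+|s|+|x_i^+|).
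\]
The error does not involve $K$. This gives \eqref{eq:T1} for $\chi^+$. By \eqref{eq:A} and \eqref{eq:sigmaa}, $\sum_aA_{ai}^2/\s_a=1/\s^++O(L^2/\sqrt N)$. Summing over $a$ and using \eqref{eq:weights} gives \eqref{eq:T2}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:shadow}]
Steps 2 and 3 apply to the initial messages, with $x^+=X\zz$, $v^+=\mathbf v\zz$ and $\lambda=0$. Indeed \eqref{eq:cavity} is then trivial, and the initial density has exponential tails. So $\chi\zz$ is $L^{C_0}$-tied to a state within $L^{C_0}$ of $\omega\zz$.

We now iterate Lemma \ref{lem:step}. Each step makes an error of at most $L^{2C_0}$. By \eqref{eq:shadowing}, the distance from $\omega\ti$ stays below $CL^{2C_0}\leq R$, so the induction continues forever. All weights are then at most $L^C$. Thus \eqref{eq:cavity} gives \eqref{eq:unif}. Finally \eqref{eq:beliefs} follows from \eqref{eq:ratio}, since by \eqref{eq:score} the $L^1$ norm of the variation of $\nu_{r,\s}$ is at most $C(|\dot r|+(1+|r|)|\dot\ell|)$.
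\end{proof}

\section{Contraction of the BP iteration}\label{sect:contr}

\begin{proposition}\label{prop:conv}
The messages and the beliefs converge in $L^1$, the limit solves \eqref{eq:BP}, and \eqref{eq:conv} holds.
\end{proposition}

We linearise the argument of the previous section. Let $\chi,\omega$ be as in Lemma \ref{lem:step}, and let $\dot\chi$ be a variation of $\chi$, normalised by $\dot\chi\ai(0)=0$. It induces the variations $\dot\nu_i=\varphi_i\nu_i$ and $\dot\nu\ia=\varphi\ia\nu\ia$, where $\varphi_i$ and $\varphi\ia$ are the centred versions of $\sum_b\dot\chi\bi$ and $\sum_{b\neq a}\dot\chi\bi$. By the product rule these define $\dot f_a$, $\dot f\ai$ and $\dot\chi^+$. Through \eqref{eq:newstate} they also define $\dot\omega^+$.

Let $\dot\omega$ be a variation of $\omega$. We say that $(\dot\chi,\dot\omega)$ has \emph{size at most $H$} if $\|\dot\omega\|\leq H$ and the following conditions hold. There are $h_i,h_a\geq0$ with $\sum_ih_i^2+\sum_ah_a^2\leq H^2$ such that, for $|s|\leq W$,
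\begin{align}
\big|\dot\chi\ai'(s)-A_{ai}\dot\lambda_a\big|&\leq\frac{h_i+h_a}N(1+|s|),\label{eq:D1}\\
\Big|\sum_a\dot\chi\ai'(s)-\dt{\frac{r_i-s}\s}\Big|&\leq\frac{h_i}{\sqrt N}(1+|s|).\label{eq:D2}
\end{align}
Moreover, for $\nu=\nu_i$ and for $\nu=\nu\ia$ with $a\neq b$,
\begin{equation}\label{eq:D3}
\int_{|s|>W}\dot\chi\bi^2\,\nu\leq N^{-20}H^2 .
\end{equation}

\begin{lemma}\label{lem:tangent}
If $(\dot\chi,\dot\omega)$ has size at most $H$, then
\[
\|\dot\omega^+-S'(\omega)\dot\omega\|\prec H/\sqrt N,\qquad\|\dot\nu_i\|_{L^1}+\|\dot\nu\ia\|_{L^1}\prec H,
\]
and $(\dot\chi^+,\dot\omega^+)$ has size at most $R^CH_1$, where $H_1=\|\dot\omega\|+H/\sqrt N$.
\end{lemma}

\begin{proof}
In this proof $h_i,h_a$ denote non-negative families of Euclidean norm $\prec H$, and $k_i,k_a$ non-negative families of norm $\prec H_1$. They may change from line to line, and so absorb all factors $R^C$. Every $k$ is an $h$. Examples of $k$ are $h/\sqrt N$, $|\dot r_i|$, $|\dot\lambda_a|$ and the constant families $|\dot\s|$ and $H_1/\sqrt N$.

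\emph{Step 1: variable nodes.} By \eqref{eq:D3} and \eqref{eq:tail}, the region $|s|>W$ contributes at most $N^{-8}H$ to the covariances below. For $|s|\leq W$,
\[
\Big|\sum_b\dot\chi\bi(s)\Big|\leq k_i(1+s^2),\qquad|\dot\chi\ai(s)|\leq\frac{k_i+k_a}{\sqrt N}(1+s^2).
\]
So $\|\varphi_i\|_{L^2(\nu_i)}\leq k_i$ and $\|\varphi\ia\|_{L^2(\nu\ia)}\leq k_i+k_a$, which proves the $L^1$ bounds.

We have $\dot x_i^+=\Cov_{\nu_i}(s,\varphi_i)$ and $\dot v_i^+=\Cov_{\nu_i}((s-x_i^+)^2,\varphi_i)$. By \eqref{eq:D2} and \eqref{eq:ratio},
\begin{equation}\label{eq:dxv}
\dot x_i^+=\dot\eta(r_i,\s)+O(h_i/\sqrt N),\qquad\dot v_i^+=\dot v(r_i,\s)+O(h_i/\sqrt N).
\end{equation}
In particular $|\dot x_i^+|+|\dot v_i^+|\leq k_i$, $\dot\s^+\prec H_1/\sqrt N$ and $|(B\dot v^+)_a|\leq k_a/\sqrt N$.

On $|s|\leq W$ we write $\dot x\ia=\Cov_{\nu\ia}(s,\varphi_i)-\Cov_{\nu\ia}(s,\dot\chi\ai)$. In the first term we expand $\nu\ia/\nu_i$ as for \eqref{eq:cavity}, which gives $\dot x_i^+-A_{ai}\lambda_a\dot v_i^++O(k_i/N)$. In the second we use \eqref{eq:D1}. For the variance the leading order suffices. We obtain
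\begin{align*}
\dot x\ia&=\dot x_i^+-A_{ai}(\lambda_a\dot v_i^++\dot\lambda_av_i^+)+O\big((h_i+h_a)/N\big),\\
\dot v\ia&=\dot v_i^++O\big((k_i+k_a)/\sqrt N\big).
\end{align*}

\emph{Step 2: factor nodes.} Summing, and using \eqref{eq:sigmaa} and the bound on $B\dot v^+$,
\[
\dot M_a=(A\dot x^+)_a-\lambda_a\dot\s^+-\dot\lambda_a\s^++O(h_a/\sqrt N),\qquad\dot V_a=\dot\s^++O(k_a/\sqrt N).
\]
So $|\dot M_a|\leq k_a$. The quantity $\mathsf n$ in Lemma \ref{lem:LLT} is also at most $k_a$. By \eqref{eq:LLT3}, \eqref{eq:MV} and \eqref{eq:sigmaa},
\[
\dot\lambda_a^+=\dt{\frac{y_a-M_a}{V_a}}+O\Big(\frac{k_a}{\sqrt N}\Big)=\dot\lambda_a+\dt{\frac{(y-Ax^+)_a}{\s^+}}+O\Big(\frac{h_a}{\sqrt N}\Big).
\]
This formula and \eqref{eq:dxv} are the derivative of \eqref{eq:Smap}, with coefficients evaluated at $\omega^+$ in place of $S(\omega)$. Since $\|\omega^+-S(\omega)\|\prec1$, the first claim follows. In particular $\|\dot\omega^+\|\prec H_1$.

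\emph{Step 3: the new messages.} Removing the index $i$ changes $\dot M_a$ and $\dot V_a$ by $O((k_i+k_a)/\sqrt N)$. So for $|s|\leq W$ the function $\dot G(s)=\dot\Lambda\ai'(y_a-A_{ai}s)$ satisfies, by \eqref{eq:LLT3},
\[
|\dot G(s)|\leq k_i+k_a,\qquad\dot G'(s)=-A_{ai}\dt{\frac1{\s^+}}+O\Big(\frac{k_i+k_a}N\Big).
\]
We take the variation of \eqref{eq:convol} and discard $|s|>W$, which is allowed by \eqref{eq:LLT1} and \eqref{eq:tail}. With $\tilde\nu$ restricted to $|s|\leq W$, and up to an error $e^{-cW}H_1$, this gives
\[
\dot\lambda_a^+=\int\dot G\,\tilde\nu+\Cov_{\tilde\nu}(G,\varphi\ia)+\Cov_{\tilde\nu}(G,\dot\chi\ai^+).
\]
By \eqref{eq:curv} and \eqref{eq:sigmaa}, $G'+A_{ai}/\s^+\prec1/N$. Also $\tilde\nu/\nu\ia-1\prec(1+|s|)/\sqrt N$. So the first covariance is $-A_{ai}\dot x_i^+/\s^++O((k_i+k_a)/N)$. The second is $O((k_i+k_a)/N)$, because $(\dot\chi\ai^+)'=A_{ai}\dot G$. Subtracting the last display from $\dot G(s)$,
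\[
(\dot\chi\ai^+)'(s)=A_{ai}\dot\lambda_a^+-A_{ai}^2\dt{\frac{s-x_i^+}{\s^+}}+O\Big(\frac{k_i+k_a}{N^{3/2}}\Big)(1+|s|).
\]
This gives \eqref{eq:D1} for $(\dot\chi^+,\dot\omega^+)$, with $k$ in place of $h$. Summing over $a$ gives \eqref{eq:D2}.

\emph{Step 4: tails.} Let $\nu$ be one of the densities in \eqref{eq:D3}, built from $\chi^+$. Let $\nu^\circ$ be the same density with the factor $b$ removed. Then $\nu(s)\leq e^{R^C}f\bi(y_b-A_{bi}s)\,\nu^\circ(s)$. Both densities satisfy \eqref{eq:tail}, with the weights of $\omega^+$, by Lemma \ref{lem:step}. The function $\dot\chi\bi^+$ equals $(\dot f\bi/f\bi)(y_b-A_{bi}s)$ minus its value at $0$, and this value is $\prec H_1$. By the bound on $\dot f^2/f$ in \eqref{eq:LLT1}, the integral in \eqref{eq:D3} is at most $e^{R^C-cW}H_1^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:conv}]
We first need a crude global bound. For a constant $k$,
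\begin{equation}\label{eq:crude}
-N^{C(t+1)}(1+|s|)^k\leq\log f\ai\ti(y_a-A_{ai}s)\leq C .
\end{equation}
The upper bound is \eqref{eq:LLT1}. Suppose that all messages $\nu\ja\ti$ are at least $\exp(-K_t(1+|s|)^k)$, with $K_t\geq1$ and $k\geq p$. This is true at $t=0$. Choose $j\neq i$ with $|A_{aj}|\geq c/\sqrt N$. The sum of the remaining terms defining $f\ai\ti$ has modulus at most $N$ with probability at least $1/2$. So $f\ai\ti(u)\geq\exp(-N^CK_t(1+|u|)^k)$. The normalising constant of $\nu\ia\tti$ is at most $C^m$. Hence we can take $K_{t+1}=N^CK_t$, and \eqref{eq:crude} follows.

Choose $t_0=O(L)$ with $\|\omega^{(t_0+1)}-\omega^{(t_0)}\|\leq1$, and set
\[
\chi_\theta=(1-\theta)\chi^{(t_0)}+\theta\chi^{(t_0+1)},\qquad\theta\in[0,1].
\]
We interpolate linearly the quantities $x/\s$, $\lambda$ and $1/\s$ of the two states given by Proposition \ref{prop:shadow}. This shows that $\chi_\theta$ is $L^C$-tied to a state within $L^C$ of $\omega^{(t_0)}$. Run BP from $\chi_\theta$ at time $t_0$. By Lemma \ref{lem:step} and \eqref{eq:shadowing}, at each time $t\geq t_0$ the configuration is $L^C$-tied to a state $\omega_t$ within $L^C$ of $\omega\ti$.

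By \eqref{eq:crude}, the messages $\nu\ia$ defined by $\chi_\theta$ are $C^1$ functions of $\theta$ with values in $L^1\cap L^\infty$. On this space the BP update consists of bounded multilinear maps and a normalisation. So all later messages and beliefs are $C^1$ in $\theta$, and their derivatives are given by the linearised iteration.

At time $t_0$ we pair $\dot\chi=\chi^{(t_0+1)}-\chi^{(t_0)}$ with $\dot\omega_{t_0}=0$. This pair has size at most $H_{t_0}=N^C$, by \eqref{eq:T1} on $|s|\leq W$, and by \eqref{eq:crude} and \eqref{eq:tail} outside. Lemma \ref{lem:tangent} gives size bounds $H_t$ with
\[
\|\dot\omega_{t+1}-S'(\omega_t)\dot\omega_t\|\leq\frac{R^CH_t}{\sqrt N},\qquad H_{t+1}=R^C\Big(\|\dot\omega_t\|+\frac{H_t}{\sqrt N}\Big).
\]
Let $\bar H_t=\max_{t_0\leq s\leq t}q^{t_0-s}H_s$. Proposition \ref{prop:AMP}(b), with rate $q_1<q$, gives $\|\dot\omega_t\|\prec q^{t-t_0}\bar H_t/\sqrt N$. Hence $H_{t+1}\leq q^{t+1-t_0}\bar H_t$. By induction $H_t\leq q^{t-t_0}H_{t_0}\leq N^Cq^t$.

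The endpoints $\theta=0,1$ of the path are consecutive BP iterates. Integrating the $L^1$ bounds of Lemma \ref{lem:tangent} over $\theta$, we find that the increments of the messages and of the beliefs are at most $N^Cq^t$. This proves convergence and \eqref{eq:conv}, which is trivial for $t\leq t_0$ if $C$ is large. The densities $f\ai\ti$ then converge in $L^1$. They are bounded, and bounded below near $y_a$, uniformly in $t$. So we can pass to the limit in \eqref{eq:BP}.
\end{proof}

\section{The marginals of the Gibbs measure}\label{sect:gibbs}

By \eqref{eq:Smap}, the fixed point $\omega\ii$ satisfies
\begin{equation}\label{eq:TAP}
A\,\eta(r,\s)=y,\qquad g(r,\s)\in\operatorname{range}(A^T),\qquad\sum_iD(r_i,\s)=m .
\end{equation}

\begin{proposition}\label{prop:gibbs}
On the event of Proposition \ref{prop:AMP} the bound \eqref{eq:opt} holds, and
\[
\frac1N\sum_i\big\|\mu_i-\nu_{r_i\ii,\s\ii}\big\|_{L^1}\to0\qquad\text{in probability.}
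\]
\end{proposition}

We use a cavity argument which removes one variable and one constraint at the same time. Write $A=(A_1,A')$ and $x=(x_1,x')$, and put $e=A_1/\|A_1\|$. Let $P$ be the projection onto $e^\perp$. The constraint $Ax=y$ is equivalent to
\[
PA'x'=Py,\qquad x_1=\xi(x'):=\frac{\langle e,y\rangle-\langle\mathsf a,x'\rangle}{\|A_1\|},\qquad\text{where }\mathsf a:=A'^Te .
\]
Let $\mu'$ be the Gibbs measure of the system $PA'x'=Py$. Given $A_1$, this is a Gaussian system of size $(m-1)\times(N-1)$, independent of $\mathsf a\sim\mathcal N(0,I/m)$. Under $\mu$, the law of $x'$ is proportional to $\pi(\xi(x'))\mu'(dx')$.

\begin{lemma}\label{lem:moments}
For every $k$, $\frac1N\sum_i\int|x_i|^kd\mu=O_\PP(1)$. The same holds for $\mu'$.
\end{lemma}

\begin{proof}
The only property of $y$ we use is $\|y\|^2\leq CN$, so the proof also applies to $\mu'$. The vector $x^\circ=A^T(AA^T)^{-1}y$ has a uniformly distributed direction. So, with probability $1-O(N^{-2})$, we have $\|x^\circ\|\leq C\sqrt N$ and $\|x^\circ\|_p^p\leq CN$. By Kashin's theorem \cite{AGM}, with probability $1-e^{-cN}$ all $u\in\ker A$ satisfy $\|u\|\leq C\|u\|_1/\sqrt N$.

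Integration by parts on $\{Ax=y\}$ gives $\int\langle U'(x),x-x^\circ\rangle d\mu=N-m$. By convexity, $\int\|x\|_p^p\,d\mu\leq CN$ on the above event. Hence $\int\|x\|\,d\mu\leq C\sqrt N$, and $\int\|x\|^kd\mu\leq C_kN^{k/2}$ by Borell's lemma.

Since $\pi$ decreases in $|s|$, we have $\int|x_1|^kd\mu\leq\int|\xi|^kd\mu'$. We apply the previous bound to $\mu'$ and average over $\mathsf a$ and $e$. Outside an event of probability $O(N^{-2})$, the quantity $\int|\xi|^kd\mu'$ thus has bounded expectation. The same holds for every coordinate, and the claim follows by a union bound and Markov's inequality.
\end{proof}

The measure $\mu$ need not be strongly log-concave, so we decompose it by stochastic localisation \cite{eldan}, \cite{EM}. Let $\e=N^{-1/2}$, $X\sim\mu$ and $\theta=\e X+\sqrt\e\,\mathbf Z$, with $\mathbf Z$ an independent standard Gaussian vector. The law of $X$ given $(A,\theta)$ is
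\[
\mu^\theta\propto e^{\langle\theta,x\rangle-\e\|x\|^2/2}\mu .
\]
Let $\bar x$ be its mean and $m\bar\s$ the trace of its covariance. Define $\bar r_i$ by $\eta(\bar r_i,\bar\s)=\bar x_i$.

\begin{lemma}\label{lem:cavity}
The variables $\bar r_1$ and $\log\bar\s$ are tight. For every $k$, in probability,
\[
\int(1+|s|^k)\,\big|\mu_1^\theta-\nu_{\bar r_1,\bar\s}\big|\,ds\to0 .
\]
\end{lemma}

\begin{proof}
Let $\PP'$ be the law of $(A,X,\theta)$ when instead $X'\sim\mu'$ and $X_1=\xi(X')$. By Jensen's inequality, $d\PP/d\PP'\leq\exp(\beta\int|\xi|^pd\mu')$. This is a tight function of $A$ alone. So it suffices to prove the lemma under $\PP'$. There $\mathsf a$ is independent of
\[
\tilde\mu\propto e^{\langle\theta',x'\rangle-\e\|x'\|^2/2}\mu',
\]
and the average of $\tilde\mu$ over $\theta'$ is $\mu'$.

Let $\tilde x$ be the mean of $\tilde\mu$, and put $h=x'-\tilde x$ and $\tilde\s=\int\|h\|^2d\tilde\mu/m$. By Lemma \ref{lem:moments}, $\tilde\s$, $\|\tilde x\|^2/N$ and $\int\|U'(x')\|^2d\tilde\mu/N$ are tight. Integration by parts gives
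\[
N-m=\int\langle h,U'(x')\rangle\,d\tilde\mu+\e m\tilde\s .
\]
So $1/\tilde\s$ is tight too, by Cauchy--Schwarz.

Let $h^1,h^2$ be independent copies of $h$ under $\tilde\mu$. By the Poincar\'e inequality, $\|h\|^2/m$ and $\|h^1-h^2\|^2/2m$ have variance $O(\tilde\s/\e m)$. So both concentrate at $\tilde\s$. Expanding the square and integrating over $\mathsf a$, we get for every $u\in\R$
\[
\EE_{\mathsf a}\Big|\int e^{\mathrm iu\langle\mathsf a,h\rangle}d\tilde\mu-e^{-u^2\tilde\s/2}\Big|^2\to0 .
\]
The density $F$ of $\langle\mathsf a,h\rangle$ is log-concave. Hence its supremum is tight, and its difference from the $\mathcal N(0,\tilde\s)$ density tends to zero locally uniformly, in probability. Now
\[
\mu_1^\theta(s)\propto\pi(s)\,e^{\theta_1s-\e s^2/2}F(\tilde r-\|A_1\|s),\qquad\tilde r:=\langle e,y\rangle-\langle\mathsf a,\tilde x\rangle .
\]
Here $\tilde r$ is tight, $\theta_1\to0$ and $\|A_1\|\to1$. Dominated convergence gives the claim with $(\tilde r,\tilde\s)$ in place of $(\bar r_1,\bar\s)$.

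The normalising constant in the last display has a tight inverse. So the law of $x'$ under $\mu^\theta$ has a density with respect to $\tilde\mu$ whose supremum is tight. The concentration of $\|h^1-h^2\|^2/2m$ therefore carries over to $\mu^\theta$, in $L^1$. This gives $\bar\s-\tilde\s\to0$. Comparing the means then gives $\bar r_1-\tilde r\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gibbs}]
Write $r,\s,\eta,g,D$ for the quantities in \eqref{eq:TAP}. If $Ax=y$, then convexity, \eqref{eq:ibp} and \eqref{eq:TAP} give
\begin{align*}
\sum_i\big(U(\eta_i)-U(x_i)\big)&\leq\sum_i\int U'(s)(s-x_i)\,\nu_{r_i,\s}(s)\,ds\\
&=\sum_i(1-D_i)+\frac{\langle g,\eta-x\rangle}\s=N-m .
\end{align*}
This is \eqref{eq:opt}.

Let $\bar g,\bar D$ be the values at $(\bar r,\bar\s)$. By exchangeability, Lemma \ref{lem:cavity} holds for a uniformly random index. For $\bar\s$ in a compact set, \eqref{eq:ibp} gives $|\bar r_i|\leq C(1+|\bar x_i|)^p$. So Lemma \ref{lem:moments} provides uniform integrability over $i$, and in probability
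\[
\sum_i\bar D_i=m+o(N),\qquad\Big\|\frac{\bar g}{\bar\s}-\int U'(x)\,d\mu^\theta\Big\|=o(\sqrt N).
\]
Integrating by parts along $\ker A$, the vector $\int U'(x)d\mu^\theta+\e\bar x-\theta$ lies in the range of $A^T$. Also $\|\e\bar x-\theta\|=o(\sqrt N)$ and $\bar x-\eta\in\ker A$. Together with \eqref{eq:TAP}, this yields
\[
\frac1N\sum_i\Big[(\bar x_i-\eta_i)\Big(\frac{\bar g_i}{\bar\s}-\frac{g_i}\s\Big)-\frac12\log\frac{\bar\s}\s\,(\bar D_i-D_i)\Big]\to0 .
\]
By Lemma \ref{lem:scalar}(iii), the summand is a non-negative continuous function which vanishes only when $(\bar r_i,\bar\s)=(r_i,\s)$. By tightness, $\bar\s-\s\to0$, and $\bar r_i-r_i\to0$ for a uniformly random $i$. Hence $N^{-1}\sum_i\|\mu_i^\theta-\nu_{r_i,\s}\|_{L^1}\to0$. Since $\mu_i$ is the average of $\mu_i^\theta$ over $\theta$, and $\nu_{r_i,\s}$ does not depend on $\theta$, the claim follows.
\end{proof}

\appendix

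\section{A local limit theorem and its linearisation}\label{app:LLT}

Let $\xi_j$ be at most $N$ independent variables with log-concave densities $\nu_j$ and variances at most $C$. Let $|a_j|\leq L/\sqrt N$. Let $M$, $V$ and $f=e^{-\Lambda}$ be the mean, the variance and the density of $\sum_ja_j\xi_j$, and assume $c\leq V\leq C$. A dot denotes the variation induced by $\dot\nu_j=\varphi_j\nu_j$, where $\varphi_j\in L^2(\nu_j)$ is centred. We put $\mathsf n^2=N^{-1}\sum_j\|\varphi_j\|_{L^2(\nu_j)}^2$.

\begin{lemma}\label{lem:LLT}
On the whole real line,
\begin{equation}\label{eq:LLT1}
f+|f'|\leq C,\qquad|\dot f|+|\dot f'|\leq CN\mathsf n,\qquad\dot f^2\leq CN^2\mathsf n^2f .
\end{equation}
Let $L\leq w\prec1$ and $|u-M|\leq Cw$. Then $f(u)\geq e^{-Cw^2}$, $\dot\Lambda(u)\prec|\dot M|+\mathsf n$ and, with $\epsilon=w^C/\sqrt N$,
\begin{align}
\Lambda'(u)&=\frac{u-M}V+O(\epsilon),&\Lambda''(u)&=\frac1V+O(\epsilon),\label{eq:LLT2}\\
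\dot\Lambda'(u)&=\dt{\frac{u-M}V}+O\big(\epsilon(|\dot M|+\mathsf n)\big),&\dot\Lambda''(u)&=\dt{\frac1V}+O\big(\epsilon(|\dot M|+\mathsf n)\big).\label{eq:LLT3}
\end{align}
\end{lemma}

\begin{proof}
We use the classical saddle point method \cite{petrov}. Put $Y_j=a_j(\xi_j-\EE\xi_j)$ and $V_j=\Var(Y_j)\leq\bar V:=CL^2/N$. Let $m_j(\zeta)=\EE e^{\zeta Y_j}$, where $\zeta=\alpha+\mathrm it$ and $|\alpha|\leq Cw$. Fourier inversion gives
\begin{equation}\label{eq:inv}
f^{(k)}(u)=\frac1{2\pi}\int(-\zeta)^ke^{-\zeta(u-M)}\prod_jm_j(\zeta)\,dt,\qquad k=0,1,2.
\end{equation}
For $\dot f^{(k)}$, the product is replaced by $\sum_j\dot m_j\prod_{l\neq j}m_l$, with $\dot m_j=\EE[\varphi_je^{\zeta Y_j}]$.

\emph{Large $t$.} The law of $Y_j$ tilted by $e^{\alpha Y_j}$ is log-concave, with variance comparable to $V_j$. Its density has total variation $O(V_j^{-1/2})$. So its characteristic function $\psi$ satisfies $|\psi(t)|\leq C/(|t|\sqrt{V_j})$. Combining this with the general inequality $1-|\psi(2t)|^2\leq4(1-|\psi(t)|^2)$, we get $|\psi(t)|^2\leq(1+cV_jt^2)^{-1}$ for all $t$. By concavity of the logarithm,
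\[
\prod_j\frac{|m_j(\zeta)|}{m_j(\alpha)}\leq(1+c\bar Vt^2)^{-V/2\bar V}.
\]
A bound of the same form holds with one factor omitted, and $|\dot m_j|\leq C\|\varphi_j\|$. Taking $\alpha=0$ gives the first two inequalities in \eqref{eq:LLT1}.

For the third, $\dot f(u)/f(u)$ is the conditional expectation of $\sum_j\varphi_j(\xi_j)$ given that the sum equals $u$. Let $f_j\leq C$ be the density of the sum without the term $j$. Then
\[
\frac{\dot f(u)^2}{f(u)}\leq N\sum_j\int\varphi_j(s)^2\nu_j(s)f_j(u-a_js)\,ds\leq CN^2\mathsf n^2 .
\]

\emph{Small $t$.} For $|t|\leq w$, Taylor's formula and Borell's lemma give
\[
\prod_jm_j(\zeta)=e^{V\zeta^2/2}\big(1+O(\epsilon)\big),\qquad\sum_j\frac{\dot m_j(\zeta)}{m_j(\zeta)}=\dot M\zeta+\frac{\dot V\zeta^2}2+O(\epsilon\,\mathsf n).
\]
Here we used $\sum_jV_j^{3/2}\leq CL/\sqrt N$ and $\sum_jV_j^{3/2}\|\varphi_j\|\leq CL^3\mathsf n/\sqrt N$. Similarly $|\dot V|\leq CL^2\mathsf n$.

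We now choose $\alpha=(u-M)/V$, so that $V\zeta^2/2-\zeta(u-M)=-V(\alpha^2+t^2)/2$. Let $\phi$ be the $\mathcal N(M,V)$ density. The region $|t|>w$ contributes $\phi(u)O(e^{-cL^2})$ to \eqref{eq:inv}, and $\mathsf n$ times as much to its variation. Hence, for $k\leq2$,
\begin{align*}
f^{(k)}(u)&=\phi^{(k)}(u)+\phi(u)\,O(\epsilon),\\
\dot f^{(k)}(u)&=(\dot M\partial_M+\dot V\partial_V)\phi^{(k)}(u)+\phi(u)\,O\big(\epsilon(|\dot M|+\mathsf n)\big).
\end{align*}
The remaining claims follow by differentiating $\Lambda=-\log f$ and $\dot\Lambda=-\dot f/f$.
\end{proof}

\end{document}
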